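# Deconfounding without a Factor Model: Minimax Rates under Overlap and Partial Exchangeability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The deconfounder of Wang and Blei assumes that many causes are independent given a latent variable that can be recovered from them. We show that many causes can remove hidden confounding when neither condition holds. We let $m$ binary causes affect one another in an unknown order, and we let confounders of any form affect the causes and a bounded outcome. We assume independent assignment across individuals and overlap with a known constant. We also assume that the causes of interest lie in an unknown set of $k$ causes whose assignment mechanisms are exchangeable given the outcome functions. With $n$ individuals, the joint total effect of a fixed number of causes can then be estimated with mean squared error of order
$$\frac1k+\frac{\log(em/k)}{n}.$$
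This rate is minimax. The estimator needs neither the causal graph nor $k$. It solves a convex program of exponential size, and a polynomial-size relaxation has the same rate when $k$ is proportional to $m$. Finally, consider one cause in any fixed factor model with overlap and i.i.d. cause parameters. If $m$ is at least proportional to $n$, a stratified version of the estimator is asymptotically equivalent to the oracle doubly robust estimator, with no smoothness or dimension condition.

## 1 Introduction

Consider an epidemiologist with a long questionnaire. Each respondent reports thousands of habits, and each has a measured blood pressure. She wants to know what would happen to blood pressure if everyone took up cycling.

She faces two difficulties. Unrecorded traits, such as wealth and temperament, shape both habits and health. And the habits cause one another: cycling changes how people eat and sleep. If she ignores the other habits, she leaves the confounding in place. If she controls for them, she may block part of the effect or create a new bias.

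Wang and Blei (2019) proposed that the number of causes is itself a resource. Their deconfounder fits a factor model to the causes and adjusts for the inferred factor. But it needs a factor that makes the causes independent and that can be recovered from them, and its authors advise against using it when the causes affect each other.

This paper shows that the benefit of many causes does not depend on a factor model. It comes from a symmetry. Suppose that cycling has $k-1$ *peers* on the questionnaire. Among these $k$ habits, what a habit does to blood pressure is unrelated to how people come to adopt it. Each of them may be heavily confounded, in its own way. The epidemiologist need not know which habits are the peers.

She proceeds as follows. For every habit, she reweights the people who have it so that they resemble the whole sample. She chooses all the weights together, so that no trait, recorded or not, is badly imbalanced for many habits at once. We prove three results about this procedure.

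- Under overlap and the peer assumption, it estimates total effects with mean squared error of order $1/k+\log(em/k)/n$. The confounders, the causal graph among the causes and the bounded outcome functions are arbitrary (Theorem 4).
- No estimator has a better worst-case rate, even if the causes follow a factor model and its latent variable is observed (Theorem 6).
- In a fixed factor model with overlap and i.i.d. cause parameters, order $n$ causes give the same limit law as an oracle that knows the propensity score and the outcome regression. With $o(n)$ causes, no estimator is root-$n$ consistent in all such models (Theorem 7).

**Related work.** The results connect to three lines of research.

*Multiple causes.* D'Amour (2019) shows that a factor model does not identify the effect of all the causes. Ogburn et al. (2019) stress the difficulty of causal dependence among causes. Grimmer et al. (2023) find that the deconfounder needs confounders shared by infinitely many causes. Positive results use auxiliary variables or null causes (Miao et al., 2023), sparse linear outcomes (Guo et al., 2022), or a categorical confounder (Saha et al., 2026).

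The closest estimation results recover the latent structure. Adams and Hansen (2024) do so for finite mixtures, Feng (2026) for smooth factor models of fixed dimension, and Abadie et al. (2024) under rate conditions on matrix completion. We assume no such structure. Those papers do not need our exchangeability assumption, so the models are not nested.

*Independent mechanisms.* The peer assumption is a permutation form of the principle that the outcome mechanism is not tuned to the distribution of the causes (Besserve et al., 2018). Janzing and Schölkopf (2018) use a rotation form to detect confounding in linear models. Altonji et al. (2005) use a related symmetry between observed and unobserved covariates.

*Balancing weights.* Minimum-norm balancing weights appear in Zubizarreta (2015) and Hirshberg and Wager (2021). Spectral norms control worst-case error in Armstrong et al. (2022) and Harshaw et al. (2024). Nearest to our algorithm, Chen et al. (2020) use semidefinite programming to estimate a mean of fixed, arbitrary values from a sample with a known distribution. Here the relevant set of samples is unknown, and the values themselves change with the causes. Handling that dependence is the main technical step (Lemmas 2 and 3).

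**This paper.** Section 2 gives the model and the algorithm. Section 3 states the theory, and Section 4 lists open questions. Full proofs are in the appendix.

## 2 Multiple causal inference with spectral balancing

### 2.1 Causes that cause each other

There are $n$ individuals and $m$ binary causes. We separate the *mechanisms* that generate the causes from the *names* by which the outcome refers to them.

Individual $i$ runs $m$ mechanisms in some order, which may depend on $i$. Mechanism $j$ returns
$$B_{ij}=\mathbf 1\{U_{ij}\le p_{ij}(\text{earlier entries of }B_i)\}.\tag{1}$$
A permutation $\pi$, common to all individuals, attaches names to mechanisms. We observe
$$A_{ij}=B_{i\pi(j)},\qquad Y_i=y_i(A_i),$$
where $y_i:\{0,1\}^m\to[-1,1]$ is the potential outcome function.

Write $\mathcal M$ for the collection of orders and functions $p_{ij},y_i$. These may depend in any way on an unobserved confounder $Z_i$. The $U_{ij}$ are i.i.d. uniform on $[0,1]$ and independent of $(\mathcal M,\pi)$.

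Fix $q$ causes of interest, named $1,\dots,q$, and values $a\in\{0,1\}^q$. Let $Y_i(a)$ be the outcome when these causes are set to $a$ and the others respond through (1), with the same $U_{ij}$. The estimand is
$$\mu(a)=\frac1n\sum_{i=1}^nY_i(a).$$
Differences $\mu(a)-\mu(a')$ are joint total effects. In a factor model, $p_{ij}=p(Z_i,\theta_j)$ ignores the earlier entries. These differences are then the sample version of the subset effects of Wang and Blei (2019).

### 2.2 The identification strategy

We make two assumptions.

**Overlap.** For a known $\eta\in(0,1/2]$, every $p_{ij}$ takes values in $[\eta,1-\eta]$.

**Peer exchangeability.** There is a set $K\supseteq\{1,\dots,q\}$ of $k$ names with the following property. Given $\mathcal M$, the permutation $\pi\circ\rho$ has the same law as $\pi$ for every permutation $\rho$ of $K$. Neither $K$ nor $k$ is known.

The second assumption is a quantitative counterpart of "no single-cause confounders." A confounder may single out $K$, but it may not be aimed at a particular name within $K$. Causes outside $K$ need only satisfy overlap.

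A factor model satisfies the assumption if $(\theta_j)_{j\in K}$ is exchangeable given the confounders, the outcome functions and the other parameters. To see this, list those $k$ mechanisms in an independent, uniformly random order.

### 2.3 The algorithm

Let $T$ range over ordered $q$-tuples of distinct causes. Each tuple gets a weight vector $w_T\in\mathbb R^n$. For an array $r=(r_T)$ and a set $S$ of at least $q$ causes, define
$$V_S(r)=\frac1n\lambda_{\max}\Big(\operatorname*{avg}_{T\subset S}r_Tr_T^\top\Big)=\max_{\|v\|^2\le n}\ \operatorname*{avg}_{T\subset S}\Big(\frac{\langle r_T,v\rangle}{n}\Big)^2 .$$
Thus $V_S(w-1)$ is the mean squared imbalance, over tuples in $S$, of the worst trait $v$. Note that $\sqrt{V_S}$ is a seminorm. Put
$$\Lambda_s=\frac1s+\frac{\log(em/s)}n,\qquad \kappa=32q^2\eta^{-2q}.$$

> **Algorithm 1 (Spectral balancing).**
>
> 1. Minimize $\sum_T\|w_T\|^2$ subject to
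> $$0\le w_{iT}\le\eta^{-q}\,\mathbf 1\{A_{iT}=a\}\quad\text{for all }i,T,\tag{2}$$
> $$V_S(w-1)\le\kappa\Lambda_{|S|}\quad\text{for all }S\text{ with }|S|\ge q.\tag{3}$$
> If there is no feasible point, set $w=0$.
> 2. Return $\hat\mu(a)=\frac1n\sum_i w_{i,(1,\dots,q)}Y_i$.

The program is convex and its minimizer is unique. So renaming the causes only renames the weights.

### 2.4 Questions a reader may ask

**Does exchangeability make the study a randomized experiment?** No, because $\pi$ is drawn once for everybody. Let $Z_i$ and $\theta_j$ be independent fair signs, let $p(Z_i,\theta_j)=\frac12+\frac14Z_i\theta_j$, and let $Y_i=Z_i$. All the causes are peers and none has an effect. Yet for each cause the difference in means tends to $\pm1$.

**When does the assumption fail?** It fails when a cause is selected because of what it does, as when doctors reserve the one effective drug for the sickest patients. It is neither weaker nor stronger than ignorability, and our guarantees average over $\pi$. If the law of $\pi$ has density at most $\Gamma$ relative to one that satisfies the assumption, the bound in Theorem 4 is multiplied by $\Gamma$.

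**Why total effects?** Effects that hold the other causes fixed are not identified. Code the causes as signs, let $Z_i$ be a fair sign, and let $\pi$ be uniform. Let the first $m-1$ mechanisms be fair coins, and let the last have mean $\frac12Z_i\prod_{j<m}B_{ij}$. Take $Y_i=Z_i\prod_{j\ge2}A_{ij}$. Then $A_i$ is uniform and $\mathbb E[Y_i\mid A_i]=A_{i1}/2$. The same data arise from an experiment in which cause 1 acts directly, although here it has no direct effect.

**Is there a model check?** By Lemma 1, an infeasible program rejects overlap in model (1) at level $e^{-2n}$. A feasible program does not confirm peer exchangeability.

## 3 Theory

We first show that balanced weights exist. We then show that balance controls the error even though the outcome depends on all the causes. The main results follow.

### 3.1 Balance and the outcome

Index tuples by mechanisms, and define the oracle weights
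$$w^*_{iT}=\prod_{t=1}^q\frac{\mathbf 1\{B_{iT_t}=a_t\}}{P(B_{iT_t}=a_t\mid\mathcal M,\text{ earlier entries of }B_i)}.$$
They require the confounders and the causal order. We never estimate either.

**Lemma 1 (The oracle is feasible).** *Assume overlap, and fix $\mathcal M$ and $\pi$.*

1. *For $T=(\pi(1),\dots,\pi(q))$, we have $\mathbb E\big(\langle w^*_T,Y\rangle/n-\mu(a)\big)^2\le\eta^{-q}/n$.*
2. *With probability at least $1-e^{-2n}$, the array $w^*$ satisfies (3).*

So the difference between our weights and the oracle's is nearly orthogonal to any fixed vector, for most tuples of peers. But $Y$ is not a fixed vector. It depends on $\pi$, and exchanging two names can change it completely.

The way around this is that a second moment involves only two individuals at a time. Under overlap, two individuals disagree on many causes. This makes the correlation of their outcomes stable, however unstable each outcome is.

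**Lemma 2 (Correlations are smooth).** *Let $\Omega$ and $\Omega'$ each consist of all binary strings of a common length with a prescribed number of ones. Let $F$ and $F'$ be real functions on them, with $L^2$ norms taken under the uniform laws. Let*
$$C(h)=\mathbb E[F(x)F'(x')],$$
*where $(x,x')$ is uniform among the pairs with exactly $h$ common ones. Suppose these pairs have at least $M\ge1$ positions of each of the types $10$, $01$ and $00$. Then*
$$|C(h+1)-C(h)|\le\frac{3}{2M}\|F\|\|F'\|.$$

For the next lemma, fix a binary $n\times k$ matrix $b$. Let $N_{ii'}$ be the smallest of the counts of types $10$, $01$ and $00$ in rows $i$ and $i'$. Write $|\cdot|$ for the number of ones in a string. Let $\Omega_i$ be the set of strings of length $k-q$ with $|b_i|-|a|$ ones.

**Lemma 3 (Decoupling).** *Let $|d_{iT}|\le\gamma$, with $d_{iT}=0$ unless $b_{iT}=a$. Let $F_i$ be any real function on $\{0,1\}^{k-q}$, and let $\|F_i\|$ be its $L^2$ norm on $\Omega_i$, taken as zero if $\Omega_i$ is empty. For a uniform permutation $\pi$ of the $k$ columns, put $T=(\pi(1),\dots,\pi(q))$ and $x_i=(b_{i\pi(q+1)},\dots,b_{i\pi(k)})$. Then*
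$$\mathbb E\Big(\sum_id_{iT}F_i(x_i)\Big)^2\le nV_{\{1,\dots,k\}}(d)\sum_i\|F_i\|^2+20q\gamma^2\sum_{i\ne i'}\frac{\|F_i\|\|F_{i'}\|}{1+N_{ii'}}.$$

Lemma 3 holds for every fixed matrix of causes. This is why the causes need not be conditionally independent.

### 3.2 The minimax rate

**Theorem 4 (Deconfounding without a factor model).** *In model (1), assume overlap and peer exchangeability. Then for all $n$, all $q\le k\le m$ and all $a$,*
$$\mathbb E\big(\hat\mu(a)-\mu(a)\big)^2\le200\,q^2\eta^{-2q-2}\left(\frac1k+\frac{\log(em/k)}n\right).$$

*Proof sketch.* Both $w$ and $w^*$ satisfy (3) on the unknown set of peers. Apply Lemma 3 to $w-w^*$, and use overlap to show that $N_{ii'}$ is of order $k$. See Appendix D.

Given any lower bound on $k$, Chebyshev's inequality turns Theorem 4 into a finite-sample confidence interval.

Algorithm 1 has exponentially many constraints. They can be relaxed in the manner of sparse principal components (d'Aspremont et al., 2007).

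**Corollary 5 (A polynomial-size program).** *Under the assumptions of Theorem 4 with $m\ge2$, a semidefinite program of size polynomial in $n$ and $m^q$ gives an estimator with mean squared error at most*
$$C_{q,\eta}\left[\frac1k+\min\left\{\Big(\frac mk\Big)^q\Big(\frac1m+\frac1n\Big),\ \sqrt{\frac{\log m}n}\right\}\right].$$

Both terms in Theorem 4 are necessary.

**Theorem 6 (Optimality).** *Let $\eta\le1/4$ and $a=(1,\dots,1)$. There is $c_q>0$ such that, for all $n$ and $q\le k\le m$, every estimator has mean squared error at least*
$$c_q\min\left\{1,\ \frac1k+\frac{\log(em/k)}n\right\}$$
*in some model satisfying the two assumptions. This remains true if $k$ is known, the causes follow a factor model with the observed latent variable $Z_i=i$, and only causes $1,\dots,q$ affect the outcome.*

*Proof sketch.* For the first term, a confounder is built from $k$ independent pieces, one per peer. For the second, the peers are hidden among the causes that are correlated with the outcome by chance. See Appendix E.

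Under these conditions, uniformly consistent estimation is possible exactly when $k\to\infty$ and $\log(em/k)=o(n)$. The peers may be a vanishing fraction of the causes. Causal dependence among the causes does not slow the rate, and observing an unstructured confounder does not improve it.

### 3.3 Matching the oracle in a fixed factor model

We now return to the setting of the deconfounder, with $q=1$ and $a=1$. Let $Z_1,Z_2,\dots$ and $\theta_1,\theta_2,\dots$ be independent i.i.d. sequences in standard Borel spaces. Given these, draw independently
$$A_{ij}\sim\text{Bernoulli}\big(p(Z_i,\theta_j)\big),\qquad\text{and set}\qquad Y_i=y(Z_i,A_{i1},A_{i2},\dots).\tag{4}$$
The functions $p\in[\eta,1-\eta]$ and $y\in[-1,1]$ are measurable and otherwise arbitrary. We observe $Y_i$ and the first $m=m_n$ causes. Define
$$\mu_\theta=\mathbb E[Y_i(1)\mid\theta],\qquad e_i=p(Z_i,\theta_1),\qquad g_i=\mathbb E[Y_i(1)\mid A_{i,2:\infty},\theta].$$

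Take weights from Algorithm 1 or Corollary 5. Divide the individuals into cells by the values of causes $2,\dots,\ell+1$, where $\ell\to\infty$ and $\ell=o(\log n)$. Let $\hat g_i$ be the $w_1$-weighted mean of $Y$ in the cell of $i$, with $0/0=0$. Set $\tilde\mu=\frac1n\sum_i\hat g_i$.

**Theorem 7 (Oracle equivalence).**

1. *If $\liminf m_n/n>0$, then in every fixed model (4),*
$$\sqrt n(\tilde\mu-\mu_\theta)=\frac1{\sqrt n}\sum_{i=1}^n\Big[\frac{A_{i1}}{e_i}(Y_i-g_i)+g_i-\mu_\theta\Big]+o_P(1),$$
*where the probability includes the draw of $\theta$.*
2. *If $\liminf m_n/n=0$ and $\eta\le1/4$, then no estimator of $\mu_\theta$ has error $O_P(n^{-1/2})$ in every fixed model (4).*

Given $\theta$, the summands in part 1 are i.i.d., bounded and centered, so their normalized sum is asymptotically normal. They are the efficient influence function of the classical problem in which all the other causes are observed covariates (Hahn, 1998).

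Doubly robust estimators reach this limit under conditions on how fast $e$ and $g$ are estimated. Without smoothness, even an observed confounder does not permit uniformly consistent estimation (Robins and Ritov, 1997). Part 1 has no rate or smoothness condition. It is a pointwise statement, and Theorem 4 supplies the uniform guarantee for $\hat\mu$.

## 4 Discussion

Under overlap and peer exchangeability, many causes remove hidden confounding even when they cause one another and no confounder can be recovered. Three questions remain.

Our polynomial-size program is optimal when $k$ is proportional to $m$. Can a polynomial-time estimator attain the minimax rate when the peers are few?

Our constants grow exponentially in $q$ and polynomially in $1/\eta$. What is the best dependence, particularly for rare causes?

We averaged over the assignment of names. Which deterministic conditions give the same guarantee for a particular cause?

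---

# Appendix

## A Proof of Lemma 1

**Part 1.** Condition on all $U_{ij}$ with $j\notin T$. These determine the causes of individual $i$ under the intervention, and hence $Y_i(a)$. Let $I_{it}$ be the set of values of $U_{iT_t}$ for which mechanism $T_t$ returns $a_t$ when given those intervened inputs. Its length $|I_{it}|$ is at least $\eta$.

By induction along the causal order, $B_{iT}=a$ exactly when $U_{iT_t}\in I_{it}$ for all $t$. In that case the factual and intervened causes agree. Therefore
$$w^*_{iT}Y_i=Y_i(a)\prod_t\frac{\mathbf 1\{U_{iT_t}\in I_{it}\}}{|I_{it}|}.$$
These variables are conditionally independent across $i$, with means $Y_i(a)$ and variances at most $\eta^{-q}$.

**Part 2.** Reveal $B$ row by row, each row in its causal order. Telescoping writes $w^*_{iT}-1$ as a sum of $q$ martingale increments, one at each entry of $T$. Each increment lies in a predictable interval of length at most $\eta^{-q}$.

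Fix $S$ of size $s$, and let $u=\lfloor s/q\rfloor\ge s/(2q)$. For a family of $u$ disjoint tuples in $S$, let $R$ be the matrix with columns $w^*_T-1$. Disjoint tuples use different entries. So for unit vectors $v,z$, the Azuma–Hoeffding inequality gives
$$P(v^\top Rz>x)\le e^{-2x^2/\beta},\qquad\beta=q\eta^{-2q}.$$
The two unit spheres have $1/4$-nets of sizes at most $9^n$ and $9^u$. The norm $\|R\|_{\rm op}$ is at most twice the maximum of $v^\top Rz$ over these nets (Vershynin, 2018, Chapter 4). Hence $\xi=\exp(\|R\|_{\rm op}^2/(4\beta))$ satisfies $P(\xi>x)\le9^{n+u}x^{-2}$, which gives $\mathbb E\xi\le2\cdot3^{n+s}$.

Averaging $RR^\top/u$ over all such families gives the matrix that defines $V_S=V_S(w^*-1)$. By convexity,
$$\mathbb E\exp\big(unV_S/(4\beta)\big)\le2\cdot3^{n+s}.$$
If $V_S>\kappa\Lambda_s$, the exponent exceeds $4n+4s\log(em/s)$. There are at most $(em/s)^s$ sets of size $s$, and $em/s\ge e$. Markov's inequality and a union bound give a failure probability of at most
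$$2(3e^{-4})^n\sum_{s\ge1}(3e^{-3})^s\le e^{-2n}.\qquad\square$$

## B Proof of Lemma 2

Take one pair with $h$ common ones. Group $3M$ of its positions into triples, each containing the types $10$, $01$ and $00$. Permute all positions uniformly to obtain $(x,x')$. Condition on the resulting triples, as sets, and on both strings outside the triples.

In triple $t$, let $s_t\in\{1,2,3\}$ locate the one in $x$, and let $s'_t$ locate the one in $x'$. The pairs $(s_t,s_t')$ are independent and uniform over pairs of distinct values.

View $F$ and $F'$ as functions on $\{1,2,3\}^M$ with the uniform law. Take their orthogonal Hoeffding decompositions $F=\sum_JF_J$ and $F'=\sum_JF'_J$, where $F_J$ depends only on the coordinates in $J$ and has mean zero in each of them (O'Donnell, 2014, Chapter 8). Passing from $s_t$ to $s_t'$ multiplies mean-zero functions by $-1/2$. So the conditional mean of $F(x)F'(x')$ is
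$$\sum_J(-\tfrac12)^{|J|}\langle F_J,F'_J\rangle.$$

Now choose $t$ uniformly and reset $s_t'=s_t$. The new pair has $h+1$ common ones. Its unconditional law is invariant under permutations of positions, so it is uniform among such pairs.

The coefficient of $\langle F_J,F_J'\rangle$ changes only when $t\in J$, and it then becomes $(-\frac12)^{|J|-1}$. Its average change has absolute value
$$\frac{|J|}M\cdot\frac32\cdot2^{1-|J|}\le\frac3{2M}.$$
Apply Cauchy–Schwarz, first over $J$ and then over the conditioning. $\square$

## C Proof of Lemma 3

Rows with $\Omega_i$ empty have $d_{iT}=0$ for all $T$, so we ignore them. Let $G=\operatorname{avg}_Td_Td_T^\top$, and let $C_{ii'}$ be the function of Lemma 2 for $F_i$ and $F_{i'}$.

Condition on a tuple $T$ with $b_{iT}=b_{i'T}=a$. Then $(x_i,x_{i'})$ is uniform among the pairs in $\Omega_i\times\Omega_{i'}$ with
$$h_{ii'}=\langle b_i,b_{i'}\rangle-|a|$$
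common ones. This number does not depend on $T$. Therefore
$$\mathbb E\Big(\sum_id_{iT}F_i(x_i)\Big)^2=\sum_{i,i'}G_{ii'}\,C_{ii'}(h_{ii'}),\tag{5}$$
where terms with $G_{ii'}=0$ are omitted.

We compare (5) with a quadratic form. For each $i$, delete the last $q$ entries of $b_i$, and flip at most $q$ of the rest to obtain a string $\tilde b_i\in\Omega_i$. Let $\tilde h_{ii'}=\langle\tilde b_i,\tilde b_{i'}\rangle$. Permute all the $\tilde b_i$ by one common uniform permutation, and let $v_i$ be the value of $F_i$ at the result. Then
$$\sum_{i,i'}G_{ii'}C_{ii'}(\tilde h_{ii'})=\mathbb E[v^\top Gv]\le\lambda_{\max}(G)\sum_i\|F_i\|^2.\tag{6}$$

On the diagonal, $\tilde h_{ii}=h_{ii}$. Off the diagonal, $|\tilde h_{ii'}-h_{ii'}|\le3q$: the deletion accounts for at most $q$, and the flips for at most $2q$.

Write $N=N_{ii'}$. At $h_{ii'}$, the types $10$, $01$ and $00$ each occur at least $N-q$ times. A unit change in $h$ changes each count by one. So all three counts are at least $N-4q$ between $h_{ii'}$ and $\tilde h_{ii'}$. If $N>8q$, Lemma 2 gives
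$$|C_{ii'}(h_{ii'})-C_{ii'}(\tilde h_{ii'})|\le\frac{9q}N\|F_i\|\|F_{i'}\|.$$
If $N\le8q$, Cauchy–Schwarz gives the bound $2\|F_i\|\|F_{i'}\|$. In both cases the factor is at most $20q/(1+N)$. Combine this with (5), (6) and $|G_{ii'}|\le\gamma^2$. $\square$

## D Proofs of Theorem 4 and Corollary 5

**Theorem 4.** Condition on $\mathcal M$ and on $\pi$ outside $K$. Then $\pi$ maps $K$ uniformly onto a fixed set $S$ of mechanisms, independently of $B$. Let $w$ be the weights computed from $B$. Since renaming causes only renames weights,
$$\hat\mu(a)=\langle w_T,Y\rangle/n,\qquad T=(\pi(1),\dots,\pi(q)).$$

Let $\mathcal E$ be the event that $w^*$ is feasible. It depends only on $B$. On $\mathcal E$, the array $d=w-w^*$ vanishes unless $B_{iT}=a$, and
$$|d_{iT}|\le\eta^{-q},\qquad V_S(d)\le4\kappa\Lambda_k.$$
Given $B$, let $F_i$ be $y_i$ with its first $q$ arguments set to $a$ and its arguments outside $K$ set to their observed values. Then $d_{iT}Y_i=d_{iT}F_i(x_i)$ and $\|F_i\|\le1$. Lemma 3, applied to the columns in $S$, gives
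$$\mathbb E\Big[\Big(\frac{\langle d_T,Y\rangle}n\Big)^2\mathbf 1_{\mathcal E}\Big]\le4\kappa\Lambda_k+\frac{20q\eta^{-2q}}{n^2}\sum_{i\ne i'}\mathbb E\frac1{1+N_{ii'}}.$$

The event $U_{ij}\le\eta$ forces $B_{ij}=1$, and $U_{ij}>1-\eta$ forces $B_{ij}=0$. So each of the three counts in $N_{ii'}$ is at least a $\text{Binomial}(k,\eta^2)$ variable $X$. Since $\mathbb E[1/(1+X)]\le1/(k\eta^2)$, we get $\mathbb E[1/(1+N_{ii'})]\le3/(k\eta^2)$.

Off $\mathcal E$, the error is at most $2\eta^{-q}$. By Lemma 1, the mean squared error is therefore at most
$$8\kappa\Lambda_k+\frac{120q\eta^{-2q-2}}k+\frac{2\eta^{-q}}n+4\eta^{-2q}e^{-2n}.$$
Using $\eta\le1/2$ and $\max(1/k,1/n)\le\Lambda_k$ gives the stated constant. $\square$

**Corollary 5.** Let $R$ have columns $w_T-1$. Keep (2), and keep (3) only for the set of all causes. In addition, require a symmetric matrix $H\succeq R^\top R/n$ with
$$|H_{TT'}|\le\eta^{-2q}\ \text{ for all }T,T',\qquad|H_{TT'}|\le\eta^{-2q}\sqrt{6q\log m/n}\ \text{ for disjoint }T,T'.$$
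By Schur complements, this is a semidefinite program. Its set of feasible weights is compact, convex and invariant under renaming.

For disjoint tuples, $w^*_{iT}-1$ and $w^*_{iT'}-1$ are sums of different martingale increments, so they are uncorrelated. Take $H=R^\top R/n$ for the oracle. Hoeffding's inequality over rows and a union bound over pairs show that the new constraints fail with probability at most $m^{-q}\le1/k$.

Now let $w$ be feasible and $|S|=k$. A fraction at least $(k/(em))^q$ of all tuples lies in $S$, so
$$V_S(w-1)\le(em/k)^q\kappa\Lambda_m.$$
A given tuple meets a fraction at most $q^2/k$ of the tuples in $S$. Bounding the top eigenvalue of the corresponding block of $H$ by its largest absolute row sum gives
$$V_S(w-1)\le\eta^{-2q}\big(q^2/k+\sqrt{6q\log m/n}\big).$$
Use the smaller of these bounds in place of $\kappa\Lambda_k$ in the proof of Theorem 4. $\square$

## E Proof of Theorem 6

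We use three priors. In each, cause $j$ has a parameter $\theta_j\in\{\pm1\}^n$, and the causes are conditionally independent with
$$P(A_{ij}=1\mid\theta)=\tfrac12+\tfrac14\theta_{ij}.$$
This is a factor model with $Z_i=i$. We specify numbers $v_i=Y_i(a)$, so that $\mu=\frac1n\sum_iv_i$. Let $\sigma$ be a fair sign. If the data are independent of $\sigma$, every estimator satisfies
$$P(|\hat\mu-\mu|\ge\delta)\ge\tfrac12-P(\sigma\mu<\delta).\tag{7}$$

**The term $1/n$.** Let all $\theta_{ij}$ and $v_i$ be independent fair signs, and let $Y_i=A_{i1}v_i$. The unobserved $v_i$ are independent of the data. So the risk is at least $1/(2n)$.

**The term $1/k$.** By the first bound we may assume $n\ge640k$. Let all $\theta_{ij}$ and $s_1,\dots,s_k$ be independent fair signs. Given $\sigma$, let $c_i$ be independent signs with mean $\sigma/2$. Put
$$v_i=\operatorname{sign}\Big(c_i+\sum_{j\le k}s_j\theta_{ij}\Big),\qquad Y_i=A_{i1}v_i,$$
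with $\operatorname{sign}(0)=0$. The pairs $(s_j,\theta_j)$ are i.i.d. and enter $v$ symmetrically. So $\theta_1,\dots,\theta_k$ are exchangeable given $v$ and the other parameters. Moreover,
$$\mathbb E[\sigma v_i\mid\sigma,s]=\frac12\binom k{\lfloor k/2\rfloor}2^{-k}\ge\frac1{4\sqrt k}.$$

Condition on $s_1=-\sigma$, which has probability $1/2$. Given $A_{i1}=1$, the signs $c_i$ and $s_1\theta_{i1}$ are independent, with means $\sigma/2$ and $-\sigma/2$. Their sum has a law that does not depend on $\sigma$, and it is independent of the other columns. So the data are independent of $\sigma$.

By (7) and Chebyshev's inequality, the error is at least $1/(8\sqrt k)$ with probability at least $\frac12(\frac12-64k/n)\ge\frac15$.

**The term $\log(em/k)/n$.** Set
$$\lambda=\frac{200k}m,\qquad\varepsilon^2=\min\Big\{\frac1{16},\frac{\log(1/\lambda)}{8n}\Big\}.$$
We may assume $2q\sqrt\lambda\le0.01$ and $n\varepsilon^2\ge400$. Otherwise $\min\{1,\log(em/k)/n\}$ is at most $C_q/n$, and the first bound suffices.

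Draw independent signs $v_i$ with probabilities proportional to $(1-\sigma\varepsilon v_i)^{-q}$. Then $\mathbb E[\sigma v_i\mid\sigma]\ge\varepsilon$. Let $Y_i=v_i\prod_{j\le q}A_{ij}$. Let $P_0$ be the uniform law on $\{\pm1\}^n$, and let $Q$ be the product law with means $-2\sigma\varepsilon v_i$.

First consider an ideal experiment. Given $(\sigma,v)$, draw $\theta_1,\dots,\theta_q$ from $Q$ and the other parameters from $P_0$, all independently. The law of $\sigma v$, and hence that of $A$, does not depend on $\sigma$. By Bayes' rule, $v_i$ is a fair sign given $A_{i1}=\dots=A_{iq}=1$. So the data are independent of $\sigma$. By (7), the error is at least $\varepsilon/2$ with probability at least $0.49$.

We now supply the peers. The likelihood ratio $L=dQ/dP_0$ satisfies
$$\mathbb E_QL=(1+4\varepsilon^2)^n\le\lambda^{-1/2}.$$
Let $Q'$ be $Q$ conditioned on $L\le1/(2\lambda)$. By Markov's inequality, this removes mass at most $2\sqrt\lambda$. So $dQ'/dP_0\le1/\lambda$, and we can write
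$$P_0=\lambda Q'+(1-\lambda)Q''$$
for a probability law $Q''$.

Draw $\theta_1,\dots,\theta_q$ from $Q'$. Flag each other cause independently with probability $\lambda$. Draw flagged parameters from $Q'$ and unflagged ones from $Q''$. With the flags hidden, this experiment is within $0.01$ of the ideal one in total variation.

The expected number of flags is at least $100k$. By Chebyshev's inequality, there are at least $k$ flags with probability at least $0.98$. Given any such set of flags, causes $1,\dots,q$ and $k-q$ of the flagged causes are peers. So in some model satisfying the assumptions, the error is at least $\varepsilon/2$ with probability at least $0.46$.

The largest of the three bounds gives the theorem. $\square$

## F Proof of Theorem 7

### Part 1

Write $Y_i^*=Y_i(1)$. Let $W$ and $W^*$ be the $n\times m$ matrices of computed and oracle weights. On the event $\mathcal E$ that the oracle is feasible, both satisfy $\|W-1\|_{\rm op}^2\le\kappa(n+m)$.

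**Step 1: the nuisance functions.** Let $\nu$ be the law of $\theta_j$, and let $\bar Z_i=p(Z_i,\cdot)\in L^2(\nu)$. For each $\phi$ in a countable orthonormal basis, the averages of $A_{ij}\phi(\theta_j)$ over $j\ge2$ converge almost surely to $\langle\bar Z_i,\phi\rangle$. So $\bar Z_i$ and $e_i$ are almost surely functions of $(A_{i,2:\infty},\theta)$.

The law of $(A_i,\theta)$ given $Z_i$ depends only on $\bar Z_i$. Hence
$$g_i=\int y(z,1,A_{i,2:\infty})\,P(dz\mid\bar Z_i)=\mathbb E[Y_i^*\mid A_i,\theta].\tag{8}$$
In particular, $g_i$ is a function of $(Z_i,A_{i,2:\infty})$. Let
$$g^\ell_i=\mathbb E[Y_i^*\mid A_{i,2:\ell+1},\theta_{2:\ell+1}].$$
This is constant on cells. By martingale convergence, $\mathbb E(g_i-g_i^\ell)^2\to0$.

**Step 2: an $L^2$ bound.** Let $K=\{1\}\cup\{\ell+2,\dots,m\}$ and $k=m-\ell$. Let $\mathcal G$ be the event that $\mathcal E$ holds and that $N_{ii'}\ge\eta^2k/2$ on the columns $K$ for all $i\ne i'$. Since $k$ is at least proportional to $n$, Hoeffding's inequality gives $P(\mathcal G)\to1$.

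Consider any weight matrix $W'$ that is equivariant under permutations of $K$. Suppose that $0\le w'_{ij}\le2A_{ij}/\eta$, and that $\|W'-1\|_{\rm op}^2\le9\kappa(n+m)$ on $\mathcal G$. We claim that for every bounded $f_i=f(Z_i,A_{i,2:\infty},\theta_{2:\ell+1})$,
$$\mathbb E\big[\langle w_1'-1,f\rangle^2\mathbf 1_{\mathcal G}\big]\le Cn\,\mathbb Ef_1^2,\tag{9}$$
where $C$ depends on neither $n$ nor $f$.

To prove this, condition on $Z$, on the parameters and columns outside $K$, and on the unordered collection of pairs $(\theta_j,A_{\cdot j})$ with $j\in K$. The names in $K$ are then assigned uniformly, so Lemma 3 applies to $d=W'-W^*$. On $\mathcal G$, its bound is at most $C\sum_i\|F_i\|^2$.

Here $\|F_i\|^2$ is the conditional mean of $f_i^2$ given also $A_{i1}=1$. On $\mathcal G$, that event has conditional probability at least $\eta^2/2$. Taking expectations bounds the contribution of $d$. Finally, $\mathbb E\langle w_1^*-1,f\rangle^2\le n\,\mathbb Ef_1^2/\eta$ by conditional independence. This proves (9).

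**Step 3: normalizing within cells.** Let $\rho_{cj}$ be the mean of $w_{ij}-1$ over cell $c$, taken as zero for an empty cell. Call column $j$ *good* if $\max_c|\rho_{cj}|\le n^{-1/4}$. For $i\in c$, set $\tilde w_{ij}=w_{ij}/(1+\rho_{cj})$ if $j$ is good, and $\tilde w_{ij}=w_{ij}$ otherwise.

In a good column,
$$\tilde w_{ij}-1=\frac{w_{ij}-1-\rho_{cj}}{1+\rho_{cj}}.$$
Subtracting cell means is an orthogonal projection. Within each of the $2^\ell$ cells, the denominator rescales columns by factors within $2n^{-1/4}$ of one. Treating the good and remaining columns separately gives, for large $n$,
$$\|\tilde W-1\|_{\rm op}\le(2+2^{\ell+1}n^{-1/4})\|W-1\|_{\rm op}\le3\|W-1\|_{\rm op}.$$
So (9) applies to $\tilde W$ as well as to $W$.

With probability tending to one, every cell has at least $n\eta^\ell/2$ members. Apply (9) to $W$ and the cell indicators, and sum over cells. This gives
$$\max_c|\rho_{c1}|=O_P(n^{-1/2}\eta^{-\ell}).$$
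So column 1 is good with probability tending to one. When it is good, $\tilde\mu=\langle\tilde w_1,Y^*\rangle/n$, and $\tilde w_1-1$ sums to zero in every cell.

**Step 4: the weights converge.** Work on $\mathcal E$, and put $\Delta=W^*-W$. The matrix $W$ is the minimum-norm point of a convex set containing $W^*$, so $\langle W,\Delta\rangle\ge0$. Since $\Delta$ vanishes wherever $A$ does,
$$\|\Delta\|_F^2\le\langle W^*,\Delta\rangle=\sum_{i,j}\frac{\Delta_{ij}}{p(Z_i,\theta_j)}.$$
Given $\epsilon>0$, approximate $1/p$ within $\epsilon$ in $L^2$ by a finite sum $\sum_tu_t(z)v_t(\theta)$. Bound the finite sum using $\|\Delta\|_{\rm op}$, and the remainder using $|\Delta_{ij}|\le1/\eta$. This gives
$$\mathbb E\big[\|\Delta\|_F^2\mathbf 1_{\mathcal E}\big]\le C_\epsilon\sqrt{nm(n+m)}+\epsilon nm/\eta.$$
As $\epsilon$ is arbitrary, the left side is $o(nm)$. The columns are exchangeable, so $\|w_1-w_1^*\|^2=o_P(n)$. By the definition of a good column, the same holds for $\tilde w_1$.

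**Step 5: the expansion.** When column 1 is good, $\tilde w_1-1$ is orthogonal to $g^\ell$. Therefore
$$n\tilde\mu=\sum_i\big[w^*_{i1}(Y_i^*-g_i)+g_i\big]+\langle\tilde w_1-w_1^*,Y^*-g\rangle+\langle\tilde w_1-1,g-g^\ell\rangle.$$
The last term is $o_P(\sqrt n)$ by (9) and Step 1.

For the middle term, condition on $(A,\theta)$, which fixes both weight vectors. By (8), the variables $Y_i^*-g_i$ are then independent, centered and bounded by 2. So this term is $o_P(\sqrt n)$ by Step 4. Since $w^*_{i1}=A_{i1}/e_i$, part 1 follows. $\square$

### Part 2

Choose increasing sequences $n_t$ and $M_t\ge\max(2,m_{n_t})$ with $n_t\ge16^tM_t$. Let $Z$ be uniform on $[1/4,3/4]$, and let $p(Z,\theta)=Z$. Let $\zeta_t$ be the median of $Z$ given $A_1=1$ and $A_{2:M_t}$, viewed as a function of $A_{2:M_t}$. Put $h_t=\operatorname{sign}(\zeta_t-Z)$.

By construction, $\mathbb E[h_tZ\mid A_{2:M_t}]=0$. Hence
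$$\mathbb Eh_t=\mathbb E[h_t(1-Z/\zeta_t)]\ge\mathbb E|\zeta_t-Z|\ge c/\sqrt{M_t}.$$
For the last inequality, note that $\zeta_t$ depends only on a binomial count. Each of its $M_t$ values has probability $O(M_t^{-1/2})$ given $Z$. So $P(|\zeta_t-Z|\le x)\le Cx\sqrt{M_t}$.

For signs $\sigma_1,\sigma_2,\dots$, let $Y=A_1Y^*$, where $Y^*$ is a sign with conditional mean $\sum_t2^{-t}\sigma_th_t$. Adding an independent uniform variable to $Z$ makes this a model of the form (4).

At sample size $n_t$, the law of the data does not depend on $\sigma_t$. But flipping $\sigma_t$ changes $\mu_\theta$ by at least $2c\,2^t/\sqrt{n_t}$. Draw the signs independently and uniformly. Then any estimator $\hat\mu$ satisfies
$$P\big(\sqrt{n_t}\,|\hat\mu-\mu_\theta|\ge c\,2^t\big)\ge\tfrac12\quad\text{for every }t.$$
If the error were $O_P(n^{-1/2})$ for every fixed sign sequence, dominated convergence would send this probability to zero. This is a contradiction. $\square$
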